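\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mc}{\mathcal}
\newcommand{\co}{\operatorname{co}}

\begin{document}

\title{A Short Proof of an Inner Bound for the Broadcast Wiretap Channel
with Asymmetric Side Information and Stochastic Encoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Le Treust, Zaidi and Lasaulce gave an achievable rate region for a
finite-alphabet broadcast channel with two receivers, an eavesdropper, and
states known in advance to the encoder. First, we give a short,
self-contained proof for the whole region, with an encoder that may
randomize privately. Encoding, decoding and secrecy are reduced to a single
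event, whose probability is bounded by one use of the Cauchy--Schwarz
inequality. No covering, soft-covering or random-binning theorem is used.
Second, we examine deterministic encoders, which the original definition of
a code literally prescribes. For them the statement is false in general, and
we prove it when the channel input is a function of the auxiliary variables
and the states. Third, a small change in the main proof gives strong secrecy
with stochastic encoding.
\end{abstract}

\section{Introduction}\label{sec:intro}

Shannon \cite{Shannon} measured secrecy by the uncertainty that an
eavesdropper retains about a message. Wyner \cite{Wyner}, and then
Csisz\'ar and K\"orner \cite{CK}, found how much of this uncertainty a noisy
channel can provide. Their wiretap codes have since been combined with
Marton's broadcast codes \cite{Marton} and with the Gel'fand--Pinsker codes
for channels with states \cite{GP}. Broadcasting with states is treated in
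\cite{SS}, broadcasting with an eavesdropper in \cite{BMK}, and the
single-receiver wiretap channel with states in \cite{CV}. The last of these
results was improved in \cite{GCP}.

Our subject is the main theorem of Le Treust, Zaidi and Lasaulce \cite{LZL},
in which all three features are present. The encoder must match two
codewords to each other and to the states, and this choice must not reveal
the messages. The difficulty is that the matching distorts the distribution
of the codewords, on which secrecy depends. We deal with it in two steps.
\begin{itemize}
\item We define an event on which both messages are decoded and on which, by
construction, the eavesdropper's observation cannot favor any message by
much.
\item We show that this event is likely. Its probability is the mean of a
reciprocal, so it is enough to bound the mean of the denominator.
\end{itemize}

One point of the statement needs care. As is usual for wiretap channels, we
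let the encoder use private randomness, whereas \cite{LZL} writes the encoder
as a function of the messages and states. We show by an example that the
theorem is false under that literal reading. We also prove the literal
statement for distributions in which the input is a function of the
auxiliary variables and the states.

Section \ref{sec:model} states the theorem, and Section \ref{sec:interp}
relates our argument to earlier ones. The entire proof is in Section
\ref{sec:proof}. Sections \ref{sec:det} and \ref{sec:strong}, on
deterministic encoders and strong secrecy, are complements that the proof
does not use.

\section{Channel model}\label{sec:model}

All alphabets, including the auxiliary ones, are finite. Logarithms are in
base two, rates are nonnegative, $[N]=\{1,\dots,N\}$, and $\co$ denotes the
convex hull. The state $S=(S_1,S_2)$ is i.i.d.\ with law $P_S$. The channel
$T(y_1,y_2,z|x,s)$ is memoryless. Receiver $k\in\{1,2\}$ observes
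$V_k=(Y_k,S_k)$, and the eavesdropper observes $Z$. The message pair
$m=(m_1,m_2)$ is uniform on $[M_1]\times[M_2]$ and independent of the states.

Throughout, $J$ ranges over the three nonempty subsets of $\{1,2\}$. We write
$m_J=(m_k)_{k\in J}$, and likewise for other variables.

\begin{definition}
An $(n,M_1,M_2)$-code consists of an encoder, which is a transition
probability from $(m,S^n)$ to $X^n$, and two decoders, which are functions
$\hat m_k=g_k(V_k^n)$. Its error probability is
$P_e=\Pr((\hat m_1,\hat m_2)\neq m)$. The encoder is \emph{deterministic} if
$X^n$ is a function of $(m,S^n)$.
\end{definition}

\begin{definition}\label{def:ach}
The pair $(R_1,R_2)$ is \emph{achievable} if, for every $\varepsilon>0$, some
code satisfies, for all $k$ and $J$,
\[
P_e\le\varepsilon,\qquad
\frac{\log M_k}{n}\ge R_k-\varepsilon,\qquad
\frac{H(m_J|Z^n)}{n}\ge\sum_{k\in J}R_k-\varepsilon .
\]
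\end{definition}

\subsection{Main result}

\begin{definition}
The set $\mc R_I$ consists of the pairs $(R_1,R_2)$ such that, for some law
of the form $Q=P_S(s)\,Q(u_1,u_2,x|s)\,T(y_1,y_2,z|x,s)$,
\begin{align*}
R_k&\le I(U_k;Y_k,S_k)-\max\{I(U_k;Z),\,I(U_k;S)\},\qquad k=1,2,\\
R_1+R_2&\le I(U_1;Y_1,S_1)+I(U_2;Y_2,S_2)-I(U_1;U_2)
-\max\{I(U_1,U_2;Z),\,I(U_1,U_2;S)\}.
\end{align*}
\end{definition}

The following is the main theorem of \cite{LZL}.

\begin{theorem}\label{thm:main}
With stochastic encoding, every pair in $\co\mc R_I$ is achievable.
\end{theorem}

\section{Interpretation}\label{sec:interp}

Put $h_k=H(U_k|V_k)$. Expanding the mutual informations turns the conditions
defining $\mc R_I$ into
\begin{equation}\label{eq:region}
\sum_{k\in J}(R_k+h_k)\le H(U_J|W)
\qquad\text{for all $J$ and all $W\in\{S,Z\}$}.
\end{equation}
The state and the eavesdropper's output thus play the same role, and one
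computation will serve for both.

The argument of \cite{LZL} uses bins and sub-bins, ten constraints on
auxiliary rates and seven error events. It invokes an extension of the mutual
covering lemma, and applies Fano's inequality to a fictitious decoder at the
eavesdropper.

The simplest earlier route that we know of is the random binning method of
Yassaee, Aref and Gohari. They treat the wiretap broadcast channel without
states \cite[Sec.~4.6]{OSRB}, and \eqref{eq:region} shows how to add states.
One applies their theorem on the near-independence of bin indices twice, for
$S$ and for $Z$; that theorem has its own proof, for instance by truncation
and a covariance estimate \cite[App.~A]{NAOSRB}. One then applies the
Slepian--Wolf theorem, compares two protocols in total variation, removes the
shared indices, and converts total variation into equivocation. Our proof of
Theorem \ref{thm:main} never shows that two distributions are close. Of the
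near-independence theorem, only the one-line collision count \eqref{eq:mean}
remains. Only one number is averaged over the random code, and secrecy then
follows from a bound that holds for every realization of it.

Most ingredients have precedents. Random labels with an encoder that samples
conditionally on them appear in \cite{OSRB,Muramatsu}; see also \cite{RR}.
Conditioning on the transmitted word and using convexity on a random
denominator is the technique of \cite{YAG}, where it gives reliability for
Gel'fand--Pinsker and Marton codes. Yassaee \cite{Fidelity} extended it to
secrecy by bounding a fidelity. These two papers are the closest to ours in
method. The change of measure is also known as planting \cite{ACO}. Bounding
an output law by a multiple of a reference law is the idea of
$E_\gamma$-resolvability \cite{LCV}, and Lemma \ref{lem:ent} below is a form
of the standard comparison of entropy with min-entropy. What we add is the
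event in \eqref{eq:key}, which puts the state and the eavesdropper in the
same denominator.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Write $(R_1,R_2)$ as a finite convex combination, with weights $p_t$, of pairs
in $\mc R_I$ given by laws $Q_t$. From now on, $h_k$ and $H(U_J|W)$ denote the
averages of these entropies with weights $p_t$. Then \eqref{eq:region} still
holds, since it is linear.

Let $P$ be the product law on $n$ coordinates that uses $Q_t$ on $np_t+O(1)$
of them. Lower-case letters now denote sequences of length $n$. With
$u=(u_1,u_2)$ and $\omega=(s,u,x,y_1,y_2,z)$,
\[
P(\omega)=P_S^{\otimes n}(s)\,P(u,x|s)\,T^{\otimes n}(y_1,y_2,z|x,s).
\]
We consider only $\omega$ with $P(\omega)>0$. Fix $\delta>0$ and set
\[
M_k=\lceil 2^{n(R_k-4\delta)}\rceil,\quad
L_k=\lceil 2^{n(R_k+h_k-2\delta)}\rceil,\quad
M=M_1M_2,\quad L=L_1L_2,\quad \eta=2^{-n\delta}.
\]
Note that $M_k\le L_k$. Let $A$ be the set of $\omega$ for which each of the
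numbers $-\frac1n\log P(u_k|v_k)$ and $-\frac1n\log P(u_J|w)$, $w\in\{s,z\}$,
is within $\delta$ of the corresponding entropy $h_k$ or $H(U_J|W)$. By the
law of large numbers, $P(A)\to1$. On $A$, the definitions and
\eqref{eq:region} give
\begin{equation}\label{eq:typ}
\frac{M_k-1}{L_k\,P(u_k|v_k)}\le\eta,\qquad\qquad
P(u_J|w)\prod_{k\in J}(L_k-1)\le\eta\quad(w\in\{s,z\}).
\end{equation}

\begin{itemize}
\item \emph{Codebook.} Give each $u_k\in\mc U_k^n$ a uniform label
$\ell_k(u_k)\in[L_k]$, all labels being independent. The codewords of user
$k$ are the sequences with a label in $[M_k]$. The bin of $m$ is
$B_m=\{u:\ell_1(u_1)=m_1,\ \ell_2(u_2)=m_2\}$.
\item \emph{Encoder.} Given $(m,s)$, draw $(u,x)$ from $P(u,x|s)$ conditioned
on $u\in B_m$, and send $x$. If $P(B_m|s)=0$, the encoder fails and sends a
fixed sequence.
\item \emph{Decoder $k$.} Output the label of a codeword $u_k'$ that maximizes
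$P(u_k'|v_k)$. Ties and undefined cases are settled by any fixed rule.
\end{itemize}

\textbf{A single event.}
Fix the labels $\ell$, and put
\[
a=L\,P(B_m|s),\qquad b=L\,P(B_m|z),\qquad
\pi_\ell(m,\omega)=\frac LM\,P(\omega)\,\one\{u\in B_m\}.
\]
Both $a$ and $b$ are positive wherever $\pi_\ell$ is, and ratios below are
read as zero where $\pi_\ell=0$. The probability that the encoder does not
fail and the transmission produces $(m,\omega)$ is $\pi_\ell(m,\omega)/a$.

Let $G$ be the event that the encoder does not fail, $\omega\in A$, and both
decoders are correct. For the analysis only, when $G$ occurs, toss a coin that
shows heads with probability $a/(a+b/n)$. The coin tends to reject outcomes in
which $z$ points too strongly to the bin that was used. Let $F$ be the event
that $G$ occurs and the coin shows heads. Then
\begin{equation}\label{eq:key}
\Pr(m,\omega,F)=\pi_\ell(m,\omega)\,\frac{\one_G}{a+b/n}.
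\end{equation}
Write $\theta=\Pr(F)$, which is a function of $\ell$.

\medskip
\textbf{The error probability.}
We average $\theta$ over the labels. For fixed $m$ and $u$, the event
$u\in B_m$ has probability $1/L$, so
\[
P^*(\ell,m,\omega):=\Pr(\ell)\,\pi_\ell(m,\omega)
=\frac1M\,P(\omega)\,\Pr(\ell\mid u\in B_m).
\]
Thus $P^*$ is a probability law: draw $m$ uniformly and $\omega$ from $P$,
independently; give $u_1,u_2$ the labels $m_1,m_2$; and label all other
sequences uniformly and independently. Denote its expectation by $\E^*$. We
make two observations under $P^*$, given $m$ and $\omega\in A$.

First, decoder $k$ errs only if some $u_k'\ne u_k$ with
$P(u_k'|v_k)\ge P(u_k|v_k)$ has one of the $M_k-1$ labels in
$[M_k]\setminus\{m_k\}$. At most $1/P(u_k|v_k)$ sequences are that likely. By
the union bound and \eqref{eq:typ}, each decoder errs with probability at most
$\eta$. Hence
\begin{equation}\label{eq:G}
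P^*(G)\ge P(A)-2\eta\longrightarrow1 .
\end{equation}

Second, a sequence $u_k'$ has label $m_k$ with probability
$(1+(L_k-1)\one\{u_k'=u_k\})/L_k$. Multiply over $k=1,2$ and sum against
$P(u'|w)$. For $w\in\{s,z\}$, this gives
\begin{equation}\label{eq:mean}
\E^*[\,L\,P(B_m|w)\mid m,\omega\,]
=1+\sum_J P(u_J|w)\prod_{k\in J}(L_k-1)\le1+3\eta .
\end{equation}

Since $G$ implies $\omega\in A$, equation \eqref{eq:key} and the
Cauchy--Schwarz inequality yield
\begin{equation}\label{eq:CS}
\E\,\theta=\E^*\Big[\frac{\one_G}{a+b/n}\Big]
\ge\frac{P^*(G)^2}{\E^*[(a+b/n)\one_G]}
\ge\frac{P^*(G)^2}{(1+3\eta)(1+1/n)}\longrightarrow1 .
\end{equation}
For each $n$, fix labels for which $\theta$ is at least its mean. Then
$P_e\le1-\theta\to0$.

\medskip
\textbf{The equivocation.}
The number $b$ depends only on $(m,z)$, and the sum of $\pi_\ell(m,\omega)$
over all $\omega$ with a given $z$ is $P(z)\,b/M$. Dropping $a$ and $\one_G$
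from \eqref{eq:key} and summing, we see that $b$ cancels:
\begin{equation}\label{eq:dom}
\Pr(m,z,F)\le\frac nM\,P(z).
\end{equation}

\begin{lemma}\label{lem:ent}
Let $r$ be a finite random variable, $F$ an event of probability $\theta>0$,
and $N>0$. If $\Pr(r,z,F)\le P(z)/N$ for all values $(r,z)$, then
$H(r|Z^n)\ge\theta\log(\theta N)$.
\end{lemma}

\begin{IEEEproof}
Given that $F$ occurs, each $(r,z)$ has probability at most $P(z)/(\theta N)$.
Since relative entropy is nonnegative,
\[
H(r,Z^n|F)\ge\log(\theta N)+\E[-\log P(Z^n)\mid F]
\ge\log(\theta N)+H(Z^n|F).
\]
Conditioning on the indicator of $F$ now gives
$H(r|Z^n)\ge\theta H(r|Z^n,F)\ge\theta\log(\theta N)$.
\end{IEEEproof}

By \eqref{eq:dom} and the lemma, $H(m|Z^n)\ge\theta\log(\theta M/n)$. As
$\theta\to1$ and $\log M=O(n)$, we obtain $I(m;Z^n)=o(n)$.

\medskip
\textbf{The rates.}
We have $\log M_k\ge n(R_k-4\delta)$ and, for each $J$,
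\[
H(m_J|Z^n)\ge\sum_{k\in J}\log M_k-I(m;Z^n)
\ge n\Big(\sum_{k\in J}R_k-8\delta\Big)-o(n).
\]
Taking $\delta=\varepsilon/9$ and $n$ large proves Theorem \ref{thm:main}.
\hfill$\blacksquare$

\section{The case of deterministic encoders}\label{sec:det}

Definition \ref{def:ach} allows $M_k$ to exceed $2^{nR_k}$, so surplus message
bits may stand in for random bits. Oohama and Watanabe studied how far this
substitution goes for one receiver and no state \cite{OW},
\cite[Cor.~7]{WO}. Our first proposition is an instance of the limitation
they found, and our second uses the same substitution.

\subsection{Private randomness cannot be removed in general}

\begin{proposition}\label{prop:counter}
There is a channel for which $(1,0)\in\mc R_I$, but $(1,0)$ is not achievable
with deterministic encoders.
\end{proposition}

\begin{IEEEproof}
Let $S$ and $Y_2$ be constant, $\mc X=\{0,1,2\}$ and $Y_1=\one\{X=2\}$. Let
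$Z=X$ if $X\neq2$, and let $Z$ be a fair bit if $X=2$. Take $X$ with law
$(\frac14,\frac14,\frac12)$, $U_1=Y_1$, and $U_2$ constant. Then $U_1$ is a
fair bit independent of $Z$, so $(1,0)\in\mc R_I$.

Let $c$ be the maximum of $I(X;Y_1)-I(X;Z)$ over input laws, which exists by
compactness. If $I(X;Y_1)=1$, then $X=2$ has probability $\frac12$, and this
forces $I(X;Z)>0$. Hence $c<1$.

Suppose that a code with a deterministic encoder meets Definition
\ref{def:ach} for $(1,0)$, with $\varepsilon<\frac12$. Receiver 2 observes
nothing, so $M_2=1$ and $X^n$ is a function of $m_1$. We use the telescoping
sum of \cite{CK}. With $O_i=(Y_1(1),\dots,Y_1(i-1),Z(i+1),\dots,Z(n))$,
\begin{align*}
H(m_1|Z^n)-H(m_1|Y_1^n)&=I(X^n;Y_1^n)-I(X^n;Z^n)\\
&=\sum_{i=1}^n\big[I(X^n;O_i,Y_1(i))-I(X^n;O_i,Z(i))\big]\\
&=\sum_{i=1}^n\big[I(X(i);Y_1(i)|O_i)-I(X(i);Z(i)|O_i)\big]\le nc .
\end{align*}
The last line holds because, given $X(i)$, the outputs at time $i$ are
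independent of $(X^n,O_i)$. With $H_b$ the binary entropy, Fano's inequality
gives
\[
H(m_1|Y_1^n)\le H_b(\varepsilon)+\varepsilon\log M_1
\le H_b(\varepsilon)+\varepsilon\big(n+H(m_1|Y_1^n)\big).
\]
Therefore $1-\varepsilon\le c+(H_b(\varepsilon)+\varepsilon)/(1-\varepsilon)$,
which is false for small $\varepsilon$.
\end{IEEEproof}

\subsection{It can be removed when the auxiliary variables and states
determine the input}

\begin{proposition}\label{prop:det}
Let $(R_1,R_2)$ be a convex combination of pairs in $\mc R_I$, each given by a
law under which $X$ is a function of $(U_1,U_2,S)$. Then $(R_1,R_2)$ is
achievable, in the sense of Definition \ref{def:ach}, with deterministic
encoders.
\end{proposition}

\begin{IEEEproof}
Increase $R_1$, and then $R_2$, as far as the three inequalities
\eqref{eq:region} with $W=S$ allow. Since $H(U_1,U_2|S)\le H(U_1|S)+H(U_2|S)$,
the resulting rates $R_k'\ge R_k$ satisfy
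\begin{equation}\label{eq:tight}
R_1'+R_2'+h_1+h_2=H(U_1,U_2|S).
\end{equation}
Build the code of Section \ref{sec:proof} with $R_k'$ in place of $R_k$. Make
the encoder's draws in advance, one for each $(m,s)$, and store them in a
table. Each table defines a deterministic encoder, and averaging over tables
restores the stochastic one. The bound \eqref{eq:G} remains valid, and so does
\eqref{eq:mean} for $w=s$.

Let $r_k=m_k\bmod\lceil2^{nR_k}\rceil$ and $r=(r_1,r_2)$. Let $D_r$ be the
union of the bins $B_m$ with residue pair $r$. A residue class in $[M_k]$ has
at most $\lceil 2^{n(R_k'-R_k)}\rceil\le2\cdot2^{n(R_k'-R_k)}$ elements, so a
uniform label falls in it with probability at most
$q_k=2\cdot2^{-n(R_k+h_k-2\delta)}$. On $A$, \eqref{eq:region} for the
original rates gives $P(u_J|z)\le\prod_{k\in J}q_k$. Counting as in
\eqref{eq:mean}, for $\omega\in A$,
\[
\E^*[P(D_r|z)\mid m,\omega]
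\le q_1q_2+q_2P(u_1|z)+q_1P(u_2|z)+P(u|z)\le4q_1q_2 .
\]
Let $F'$ be the event that $G$ occurs and
\begin{equation}\label{eq:coarse}
P(D_r|z)\le2^{-n(R_1+R_2+h_1+h_2-5\delta)} .
\end{equation}
By Markov's inequality, $P^*(F')\ge P^*(G)-16\eta\to1$. As in \eqref{eq:CS},
the probability of $F'$, averaged over labels and tables, is
$\E^*[\one_{F'}/a]\ge P^*(F')^2/(1+3\eta)\to1$. Fix labels and tables with
$\Pr(F')\to1$. Then $P_e\to0$.

For this code, an outcome $(m,\omega)$ in $F'$ has $u\in B_m$, and its
probability is at most
\[
\frac{P(s)\,T^{\otimes n}(y_1,y_2,z|x,s)}{M}
=\frac{P(\omega)}{M\,P(u|s)}\le2^{n(h_1+h_2+9\delta)}P(\omega).
\]
The equality uses $P(x|u,s)=1$. The inequality uses $\omega\in A$ and
\eqref{eq:tight}. The bins are disjoint, so summing and applying
\eqref{eq:coarse} gives
\[
\Pr(r,z,F')\le2^{-n(R_1+R_2-14\delta)}P(z).
\]
By Lemma \ref{lem:ent}, $H(r|Z^n)\ge n(R_1+R_2-14\delta)-o(n)$. Since
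$H(r_k)\le nR_k+1$, it follows that
\[
H(m_J|Z^n)\ge H(r_J|Z^n)\ge n\Big(\sum_{k\in J}R_k-14\delta\Big)-o(n)
\]
for each $J$. Also $\log M_k\ge n(R_k-4\delta)$. Take $\delta=\varepsilon/15$
and $n$ large.
\end{IEEEproof}

\section{Strong secrecy}\label{sec:strong}

Theorem \ref{thm:main} concerns the equivocation per channel use, while the
method of \cite{OSRB} also gives strong secrecy. Our argument gives it too,
after a change of coin.

\begin{proposition}\label{prop:strong}
Let $(R_1,R_2)\in\co\mc R_I$ and $\delta>0$. There are codes with stochastic
encoders and $M_k=\lceil2^{n(R_k-4\delta)}\rceil$ for which $P_e$ and
$I(m;Z^n)$ tend to zero exponentially in $n$.
\end{proposition}

\begin{IEEEproof}
In Section \ref{sec:proof}, replace $a+b/n$ by $\max(a,b)$. Then
\eqref{eq:dom} becomes $\Pr(m,z,F)\le P(z)/M$, and Lemma \ref{lem:ent} gives
\[
I(m;Z^n)\le(1-\theta)\log M-\theta\log\theta\le(1-\theta)\log(eM).
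\]
It thus suffices to show that $1-\E\,\theta$ is exponentially small.

Let $\xi$ be $a$ or $b$. The cancellation used for \eqref{eq:dom} shows that
$\sum_{m,\omega}\pi_\ell(m,\omega)/\xi\le1$ for every $\ell$, so
$\E^*[1/\xi]\le1$. Together with \eqref{eq:mean}, this gives
\[
\E^*\big[\one_A(\xi-1)^2/\xi\big]=\E^*\big[\one_A(\xi-2+1/\xi)\big]
\le3\eta+2(1-P(A))=:\kappa .
\]
By Cauchy--Schwarz, $\E^*[\one_A|\xi-1|]\le\sqrt{\kappa(1+3\eta)}$. Since
$\max(a,b)\le1+|a-1|+|b-1|$, the bound \eqref{eq:CS} becomes
\[
\E\,\theta\ge\frac{P^*(G)^2}{1+2\sqrt{\kappa(1+3\eta)}} .
\]
By Hoeffding's inequality \cite{Hoeffding}, an average of $n$ independent
variables in $[0,C]$ deviates from its mean by $\tau$ or more with probability
at most $2e^{-2n\tau^2/C^2}$. The numbers defining $A$ are such averages, with
means within $O(1/n)$ of the corresponding entropies. Hence $1-P(A)$ is
exponentially small. So are $\kappa$ and, by \eqref{eq:G}, $1-P^*(G)$.
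\end{IEEEproof}

\section{Conclusion}

For finite alphabets and stochastic encoding, the region of \cite{LZL} follows
from the law of large numbers, a union bound, the identity \eqref{eq:mean},
the Cauchy--Schwarz inequality and an elementary entropy bound. Boundary
points, zero rates and the convex hull need no separate treatment, and the
same construction gives strong secrecy. Deterministic encoders do not achieve
the region in general, but they achieve the part in which the auxiliary
variables and states determine the input. We have not revisited the Gaussian
and game-theoretic applications in \cite{LZL}.

\begin{thebibliography}{99}

\bibitem{ACO}
D.~Achlioptas and A.~Coja-Oghlan.
Algorithmic barriers from phase transitions.
In \emph{Proc. IEEE FOCS}, 2008.

\bibitem{BMK}
G.~Bagherikaram, A.~S. Motahari, and A.~K. Khandani.
Secure broadcasting: The secrecy rate region.
In \emph{Proc. 46th Allerton Conference}, pages 834--841, 2008.

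\bibitem{CV}
Y.~Chen and A.~J. Han Vinck.
Wiretap channel with side information.
\emph{IEEE Trans. Inf. Theory}, 54(1):395--402, 2008.

\bibitem{CK}
I.~Csisz\'ar and J.~K\"orner.
Broadcast channels with confidential messages.
\emph{IEEE Trans. Inf. Theory}, 24(3):339--348, 1978.

\bibitem{GP}
S.~I. Gel'fand and M.~S. Pinsker.
Coding for channel with random parameters.
\emph{Problems of Control and Inform. Theory}, 9(1):19--31, 1980.

\bibitem{GCP}
Z.~Goldfeld, P.~Cuff, and H.~H. Permuter.
Wiretap channels with random states non-causally available at the encoder.
arXiv:1608.00743.

\bibitem{Hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{LZL}
M.~Le Treust, A.~Zaidi, and S.~Lasaulce.
An achievable rate region for the broadcast wiretap channel with asymmetric
side information. arXiv:1210.6341.

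\bibitem{LCV}
J.~Liu, P.~Cuff, and S.~Verd\'u.
$E_\gamma$-resolvability. arXiv:1511.07829.

\bibitem{Marton}
K.~Marton.
A coding theorem for the discrete memoryless broadcast channel.
\emph{IEEE Trans. Inf. Theory}, 25:306--311, 1979.

\bibitem{Muramatsu}
J.~Muramatsu.
Channel coding and lossy source coding using a constrained random number
generator. arXiv:1302.0951.

\bibitem{OW}
Y.~Oohama and S.~Watanabe.
Capacity results for relay channels with confidential messages.
arXiv:1009.5829.

\bibitem{RR}
J.~M. Renes and R.~Renner.
Noisy channel coding via privacy amplification and information reconciliation.
arXiv:1012.4814.

\bibitem{Shannon}
C.~E. Shannon.
Communication theory of secrecy systems.
\emph{Bell Syst. Tech. J.}, 28:656--715, 1949.

\bibitem{SS}
Y.~Steinberg and S.~Shamai.
Achievable rates for the broadcast channel with states known at the
transmitter. In \emph{Proc. IEEE ISIT}, pages 2184--2188, 2005.

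\bibitem{WO}
S.~Watanabe and Y.~Oohama.
Broadcast channels with confidential messages by randomness constrained
stochastic encoder. arXiv:1201.6468.

\bibitem{Wyner}
A.~D. Wyner.
The wire-tap channel.
\emph{Bell Syst. Tech. J.}, 54(8):1355--1387, 1975.

\bibitem{Fidelity}
M.~H. Yassaee.
One-shot achievability via fidelity.
In \emph{Proc. IEEE ISIT}, 2015.

\bibitem{OSRB}
M.~H. Yassaee, M.~R. Aref, and A.~Gohari.
Achievability proof via output statistics of random binning.
arXiv:1203.0730.

\bibitem{NAOSRB}
M.~H. Yassaee, M.~R. Aref, and A.~Gohari.
Non-asymptotic output statistics of random binning and its applications.
arXiv:1303.0695.

\bibitem{YAG}
M.~H. Yassaee, M.~R. Aref, and A.~Gohari.
A technique for deriving one-shot achievability results in network information
theory. In \emph{Proc. IEEE ISIT}, 2013. arXiv:1303.0696.

\end{thebibliography}

\end{document}
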